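# Quickest Search and Learning Over Correlated Sequences: Order-Optimal Cost With and Without Revisits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider an unlimited, ordered set of data sequences, each generated by one of two known distributions. The states of the sequences form a Markov chain with an unknown kernel. Heydari and Tajer posed the problem of finding an abnormal sequence and estimating the kernel by a scan that never returns to a discarded sequence. This paper determines how small the cost can be, both for such scans and for strategies that keep up to $B$ sequences accessible. As the price of a measurement tends to zero, the minimum expected cost is obtained in closed form up to absolute constants. The result holds for every pair of distributions, every $B$, and every almost everywhere continuous prior density supported away from the boundary. If adjacent states have correlation at least $-1/2$, revisits save at most a constant factor. Under strong negative correlation they can save much more: in the worst case over kernels, a buffer of size $B$ needs $\Theta(1+1/(Bh))$ times as many measurements as unrestricted revisiting, where $h$ is the squared Hellinger distance between the distributions. The lower bounds rest on a contraction inequality for adaptive sampling that holds under any joint law of the states.**

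***Index Terms*—Fisher information, limited memory, Markov dependence, quickest search, sequential estimation.**

## I. Introduction

Quickest search aims to identify an abnormal data stream among many with few measurements. For independent streams, the optimal procedure was found in [2], and its sample complexity was studied in [3]. The extension to a known Markov kernel is treated in [4].

Heydari and Tajer [1] let the kernel be unknown and charge for detection error, estimation error, and delay. Their sampler either stays on the current sequence or discards it permanently. Theorems 4 and 6 of [1] assert the asymptotic optimality of particular rules in this class, with a cost expressed through Fisher information matrices that are not evaluated. This leaves two questions. How does the best cost depend on the kernel and the noise? How much of it is caused by the ban on revisits?

This paper answers both, up to absolute constants, in the limit of vanishing sampling cost. We allow a buffer of $B$ accessible sequences, where $B=1$ is the sampling model of [1]. The optimal product of sample size and mean-squared error has the order of the explicit function $V_B$ in (8). This function also determines the Bayes cost for regular priors supported away from the boundary.

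Symmetric kernels illustrate the result. Let $\gamma$ be the absolute spectral gap and $h$ the squared Hellinger distance. Compared with noiseless observation of the states, the number of measurements grows by a factor of order

$$
1+\frac{\gamma}{h}\quad\text{(correlation at least }-\tfrac12),\qquad
1+\frac{1}{Bh}+\frac{\gamma\log(1/\gamma)}{h}\quad\text{(otherwise)}.
$$

Thus, a nearly constant chain can be learned at the noiseless order of cost without revisits, whereas a nearly alternating chain requires a buffer of order $1/h$.

The closest earlier result is due to Lee and Valiant [5]. They determine the order of the adaptive sample complexity of estimating the fraction of positive coins among independent coins, and their converse reduces general sampling to one coin at a time. Their bounds are non-asymptotic and allow unknown biases, but involve no dependence. Limits on learning two-state hidden Markov models from one observation per position appear in [6], and adaptive timing of observations of a chain is studied in [7].

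The buffer is the memory model of streaming bandits. In that model, one extra stored coin suffices to find the most biased coin when the gap is known [8], while other objectives exhibit memory tradeoffs [9], [10]. To our knowledge, neither the formula (8) nor a buffer tradeoff for learning a dependence kernel has appeared before. Borrowed techniques are credited where they are used.

Section II gives the model. Section III bounds the information available to any strategy, and Section IV provides matching sampling rules. Section V characterizes the combined cost, Section VI specializes it to spectrum sensing, and Section VII concludes.

## II. Model and Formulation

### A. Data Model

Sequence $i\in\mathbb N$ has state $Z_i\in\{0,1\}$, where $1$ means abnormal. Given the states, all measurements are independent, and those from sequence $i$ have distribution $F_{Z_i}$. The distributions $F_0\ne F_1$ are known, with densities $f_0,f_1$ relative to a common measure. The states form a Markov chain with transition matrix $P$ given by

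$$
\mathbb P(Z_i=1\mid Z_{i-1}=x)=\epsilon_x,\qquad x\in\{0,1\}. \tag{1}
$$

The initial state $Z_0$ is a known constant, equal to $0$ in [1]. The kernel $\boldsymbol\epsilon=(\epsilon_0,\epsilon_1)$ has prior density $g$.

### B. Sampling Model

Sequences are opened in order, and opening one means measuring it. At time $t$, a strategy measures a sequence $s_t$ that is either the first unopened sequence or a member of the buffer $\mathcal B_{t-1}$. The buffer starts empty and satisfies

$$
s_t\in\mathcal B_t\subseteq\mathcal B_{t-1}\cup\{s_t\},\qquad |\mathcal B_t|\le B, \tag{2}
$$

where $B\in\mathbb N\cup\{\infty\}$. Let $\mathcal F_t$ be generated by the first $t$ measurements and an independent random seed. Both $s_t$ and $\mathcal B_t$ are $\mathcal F_{t-1}$-measurable. The buffer restricts only access to sequences, so all past data may be used.

### C. Problem Formulation

At a stopping time $\tau$, the strategy declares an opened sequence $\delta$ abnormal and reports $\hat{\boldsymbol\epsilon}\in[0,1]^2$. We study

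$$
\mathscr C_B^*=\inf\ \mathbb E\big[c_{\rm d}\mathbb 1\{Z_\delta=0\}+c_{\rm e}\|\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon\|^2+c_{\rm s}\tau\big], \tag{3}
$$

where the infimum is over strategies with buffer size $B$. The objective is the expectation of the cost in [1, eq. (11)]. That paper compares costs in probability, and we do not use its optimality assertions.

### D. Assumptions and Notation

1. The density $g$ is continuous almost everywhere and vanishes outside a compact subset of $(0,1)^2$. The priors simulated in [1] have this form.
2. The weights $c_{\rm d}\ge0$ and $c_{\rm e}>0$ are fixed, and $c_{\rm s}\to0$.

The symbols $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide only such constants. Terms written $O(\cdot)$ may depend on the fixed problem data and are locally uniform in $\boldsymbol\epsilon$.

Exchanging the two state labels maps $(\epsilon_0,\epsilon_1,f_0,f_1)$ to $(1-\epsilon_1,1-\epsilon_0,f_1,f_0)$ and does not affect estimation. We therefore give all definitions for $\epsilon_0+\epsilon_1\le1$ and extend them by this symmetry. The correlation, absolute spectral gap, and stationary probability of state 1 are

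$$
\lambda=\epsilon_1-\epsilon_0,\qquad \gamma=1-|\lambda|,\qquad \pi=\frac{\epsilon_0}{1-\lambda}\le\frac12. \tag{4}
$$

Noiseless observation gives the information per state and the estimation constant

$$
J=\operatorname{diag}\Big(\frac{1-\pi}{\epsilon_0(1-\epsilon_0)},\frac{\pi}{\epsilon_1(1-\epsilon_1)}\Big),\qquad V^\circ=\operatorname{tr}J^{-1}. \tag{5}
$$

The noise enters through

$$
h=1-\int\sqrt{f_0f_1},\qquad h_\theta=1-\int f_1^{1-\theta}f_0^{\theta}. \tag{6}
$$

For $\lambda<0$, define

$$
\rho=\frac{\epsilon_1}{\gamma}\le\frac12,\qquad \theta=\frac1{4+\log(1/\rho)},\qquad
H_B=\begin{cases}h_\theta,&B=1,\\ Bh,&B\ge2.\end{cases} \tag{7}
$$

The divergence $h_\theta$ with such a logarithmic order governs fixed-size testing under a skewed prior [11]. Our main quantity is

$$
\boxed{\;V_B(\boldsymbol\epsilon)=V^\circ\Big(1+\frac\gamma h\Big)+\mathbb 1\{\lambda<0\}\,|\lambda|\,\epsilon_1\Big(\frac1{H_B}+\frac{\gamma\log(1/\gamma)}h\Big).\;} \tag{8}
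$$

We record some elementary estimates. The inequalities $a^{1-\theta}b^\theta\le(1-2\theta)a+2\theta\sqrt{ab}$ and $2\sqrt{ab}\le a^{1-\theta}b^\theta+a^\theta b^{1-\theta}$ give

$$
2\theta h\le h_\theta\le2h,\qquad\text{and hence}\qquad \epsilon_1/H_B\lesssim\gamma/(Bh). \tag{9}
$$

If $|\lambda|\le\frac12$, then $\max_x\epsilon_x\le\frac34$ and $\epsilon_0\asymp\pi$. If $|\lambda|\ge\frac12$, then $\min_x\epsilon_x\le\gamma/2\le1-\max_x\epsilon_x\le\gamma$. Also, $\pi\ge\frac13$ when $\lambda\le-\frac12$. Therefore,

$$
V^\circ\asymp\begin{cases}\pi+\epsilon_1/\pi,&|\lambda|\le\frac12,\\ \gamma/\pi,&|\lambda|\ge\frac12.\end{cases} \tag{10}
$$

For $-\frac12\le\lambda<0$, the second term in (8) is at most $C\epsilon_0/h$. Thus, for every $B$,

$$
V_B\asymp V^\circ(1+\gamma/h)\qquad\text{if }\lambda\ge-\tfrac12. \tag{11}
$$

Finally, $V_B$ is continuous off the line $\epsilon_0+\epsilon_1=1$. On that line, $h_\theta\asymp h$ under either labeling. Hence every kernel has a neighborhood on which $V_B$ varies by at most an absolute factor.

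## III. Limits on Adaptive Sampling

For one use of a binary-input channel, the contraction coefficient is of order $h$ [12, App. B]. A sequential Hellinger bound for a single coin is central to [5]. We need a version that permits arbitrary dependence among the states.

*Theorem 1:* Let the states be functions of a latent variable $\Xi$ with any distribution, and let the sequences be measured in any adaptive order. Let $\nu$ be a bounded stopping time and $w=\min\{1,h\nu\}$. For integrable $U=U(\Xi)\ge0$ and square-integrable $A=A(\Xi)$,

$$
\mathbb E[Uw]\le44\,\mathbb E[U]\,\mathbb E[w], \tag{12}
$$

$$
\operatorname{Var}\big(\mathbb E[A\mid\mathcal F_\nu]\big)\le52\operatorname{Var}(A)\,\mathbb E[w]. \tag{13}
$$

Suppose further that, given side information $\mathcal G\subseteq\sigma(\Xi)$, the sequences split into cells governed by independent latent variables. Let $A_j$ be a square-integrable, conditionally centered function of the latent variable of cell $j$, and let $n_j$ count the measurements of that cell up to time $t$. Then, for finite sums,

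$$
\Big\|\mathbb E\Big[\sum_jA_j\,\Big|\,\mathcal F_t\Big]\Big\|_2^2\le52\,\mathbb E\sum_j\operatorname{Var}(A_j\mid\mathcal G)\min\{1,hn_j\}. \tag{14}
$$

*Proof:* One measurement reduces the square root of a posterior mean by at most a fraction $h$ on average. We apply this until the posterior mean of $U$, or of $A^2$, has quadrupled. See Appendix A. ■

Let $I_t(\boldsymbol\epsilon)$ be the Fisher information matrix of the first $t$ measurements. A strategy that stops earlier is continued arbitrarily.

*Theorem 2:* For every strategy with buffer size $B$, every $\boldsymbol\epsilon\in(0,1)^2$, and every unit vector $v$,

$$
v^{\mathsf T}I_tv\le Ct\min\{1,h/\gamma\}\,v^{\mathsf T}Jv+O(1). \tag{15}
$$

If $\lambda\le-\frac12$ and $\mathbf 1=(1,1)^{\mathsf T}$, then also

$$
\mathbf 1^{\mathsf T}I_t\mathbf 1\le\frac{Ct}{\epsilon_1}\min\Big\{H_B,\frac h{\gamma\log(1/\gamma)}\Big\}+O(1). \tag{16}
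$$

The remainders are uniform in $t$ and in the strategy.

*Proof:* We decompose the complete-data score over regeneration cells for (15), and over single sequences for (16). Theorem 1 then applies to the pieces. See Appendix B. ■

The bound (16) has a simple explanation. A nearly alternating chain reads $0101\ldots$, with occasional repeats $00$ or $11$. Either repeat reverses the phase, so their total rate can be learned from widely spaced tests. Their proportion is harder to learn, because $001$ and $011$ differ in just one sequence. The sampler must locate that sequence while it is still accessible.

## IV. Sampling Rules for Estimation

The rules use a test of one sequence at *level* $\eta\in(0,\frac12]$. It raises an alarm with probability $a_0\le\eta$ under $F_0$ and $a_1\ge\frac34$ under $F_1$. Appendix C gives two versions:

- The sequential version takes at most $C\log(1/\eta)/h$ measurements, and at most $C/h$ on average under $F_0$. It is used unless stated otherwise.
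- The fixed-size version, at level $\rho$, takes $\lceil3/h_\theta\rceil$ measurements.

The rescaled outcome $\hat Z=(\mathbb 1\{\text{alarm}\}-a_0)/(a_1-a_0)$ satisfies

$$
\mathbb E[\hat Z\mid Z]=Z,\qquad |\hat Z|\le4,\qquad \mathbb E[\hat Z^2\mid Z=0]\le16\eta. \tag{17}
$$

Early abandonment of the common type and unbiased single-sequence estimates are ideas from [3] and [5].

Both rules below are tuned to a nominal kernel $\boldsymbol\epsilon^*$. They work in epochs of consecutive sequences, numbered from 1 within each epoch. An untested sequence is passed with one measurement.

**Rule S (spaced tests).** Set $L=\lfloor1/\gamma\rfloor$. In an epoch of $2L$ sequences, test positions $L$ and $2L$ at level $\pi^2$. Output $\hat Z_L$ and $\hat Z_L\hat Z_{2L}$.

**Rule R (locating a repeat, for $\lambda\le-\frac12$).** Let $d$ be the largest even integer not exceeding $\min\{\max\{B,2\},1/\gamma\}$. An epoch has $L=d\lfloor1/(\gamma d)\rfloor$ sequences.

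1. Retaining the latest $d$ sequences, test positions $d,2d,\ldots,L$ at level $\gamma/2$ until the first alarm. If there is none, output $0$.
2. Run a noisy binary search over the retained even positions for the first one in state 1. Call the result $i+1$.
3. Test positions $i$ and $i+1$ afresh at level $\rho$, output $\hat Z_i\hat Z_{i+1}$, and pass the rest of the epoch.

If $B=1$, then $d=2$ and no search is needed. Instead of retaining each odd position, the rule applies the fixed-size test before leaving it and uses that outcome in Step 3.

*Theorem 3:* For every $B$, each $\boldsymbol\epsilon^*\in(0,1)^2$ has a neighborhood with the following property. For all large $t$, a strategy built from these rules with buffer size $B$ satisfies

$$
\mathbb E_{\boldsymbol\epsilon}\tau\le Ct,\qquad \mathbb E_{\boldsymbol\epsilon}\|\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon\|^2\le\frac{CV_B(\boldsymbol\epsilon^*)}t \tag{18}
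$$

throughout the neighborhood and from either initial state. It always takes $O(t)$ measurements.

*Proof:* We average the outputs and invert their means. Rule S suffices unless $\lambda$ is close to $-1$, where Rule R supplies the remaining direction. See Appendix C. ■

## V. Combined Search and Estimation

Cover the support of $g$ by finitely many neighborhoods from Theorem 3, on each of which $V_B$ varies by at most an absolute factor. The following strategy does not know the kernel.

**Algorithm 1: Search and learning with buffer size $B$.**

1. Test $\lceil c_{\rm s}^{-1/3}\rceil$ sequences at level $\frac12$ and form a pilot estimate.
2. Select the neighborhood that contains the largest ball around this estimate. Let $\boldsymbol\epsilon^*$ be its nominal kernel.
3. Run its strategy with $t=\sqrt{c_{\rm e}V_B(\boldsymbol\epsilon^*)/c_{\rm s}}$ to obtain $\hat{\boldsymbol\epsilon}$.
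4. Test further sequences for abnormality at level $c_{\rm s}$, and declare the first that raises an alarm.

*Theorem 4:* Under Assumptions 1 and 2, for all $F_0\ne F_1$ and all $B$,

$$
c\,\mathbb E\sqrt{V_B(\boldsymbol\epsilon)}\le\liminf_{c_{\rm s}\to0}\frac{\mathscr C_B^*}{\sqrt{c_{\rm e}c_{\rm s}}}\le\limsup_{c_{\rm s}\to0}\frac{\mathscr C_B^*}{\sqrt{c_{\rm e}c_{\rm s}}}\le C\,\mathbb E\sqrt{V_B(\boldsymbol\epsilon)}, \tag{19}
$$

with absolute constants $c,C$. Algorithm 1 attains the upper bound.

*Proof:* The lower bound combines Theorem 2 with a van Trees argument. The upper bound follows from Theorem 3, because the pilot and the final search have negligible cost. See Appendix D. ■

At equal accuracy, the number of measurements scales as $V_B$, and hence as the square of the cost. We therefore define the penalty of a finite buffer as

$$
\Gamma_B=\sup_g\ \limsup_{c_{\rm s}\to0}\big(\mathscr C_B^*/\mathscr C_\infty^*\big)^2,
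$$

where $g$ ranges over priors satisfying Assumption 1.

*Corollary 1:* For all $F_0\ne F_1$ and all $B$,

$$
\Gamma_B\asymp1+\frac1{Bh}. \tag{20}
$$

Over priors supported on $\lambda\ge-\frac12$, the penalty is at most an absolute constant, even for $B=1$.

*Proof:* A prior can be concentrated near any kernel, so Theorem 4 gives $\Gamma_B\asymp\sup_{\boldsymbol\epsilon}V_B/V_\infty$. For $\lambda\ge-\frac12$, this ratio is bounded by (11). Otherwise, (9) and (10) give $V_B-V_\infty\lesssim\gamma/(Bh)$ and $V_\infty\gtrsim\gamma$. Conversely, take $\epsilon_1=1-\epsilon_0=\gamma/2\to0$. Then $V_\infty\asymp\gamma$ and $V_B\asymp\gamma(1+1/(Bh))$. ■

The rules of [1] are strategies with $B=1$, so the lower bound in (19) applies to them. For suitable priors, revisiting improves on every such rule by a factor of order $1/h$ in measurements. Against the best such rule, no larger order of improvement is possible.

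## VI. Application to Spectrum Sensing

In the Gaussian model of [1], busy and idle channels differ by a mean shift. If $\mathsf{snr}$ is the squared shift divided by the variance, then

$$
h=1-e^{-\mathsf{snr}/8},\qquad h_\theta=1-e^{-\theta(1-\theta)\mathsf{snr}/2}.
$$

For $\mathsf{snr}\le\frac12$, formula (8) gives the following overheads relative to noiseless sensing.

| Occupancy pattern | Order of $V_B/V^\circ$ |
|---|---|
| Independent: $\lambda=0$ | $1/\mathsf{snr}$ |
| Bundled: $\lambda>0$ | $1+\gamma/\mathsf{snr}$ |
| Interleaved: $\lambda\le-\frac12$, $\rho=\frac12$ | $1+\big(1/B+\gamma\log(1/\gamma)\big)/\mathsf{snr}$ |
| Interleaved: $\lambda\to-1$, $\rho=\mathsf{snr}$ | $\log(1/\mathsf{snr})$ if $B=1$, and $1$ if $B\ge2$ |

A one-directional sweep is therefore order-optimal for bundled allocations. The last row shows that, for interleaved allocations, the gain from keeping even one additional channel accessible is unbounded as the signal weakens.

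## VII. Conclusion

Under Assumptions 1 and 2, we have determined the order of the optimal expected cost of search and learning over Markov-dependent sequences, for all known pairs of distributions and all buffer sizes. Forward scanning is order-optimal when adjacent states have correlation at least $-1/2$. Over all kernels, the penalty of a buffer of size $B$ has order $1+1/(Bh)$. The results are asymptotic in the sampling cost and do not identify exact constants.

## Appendix A: Proof of Theorem 1

Given $\mathcal F_k$, let $p$ be the probability that the next measured sequence is in state 1. The next measurement $Y$ has density $\bar f=(1-p)f_0+pf_1$. By Cauchy–Schwarz, $p(1-p)(\sqrt{f_0}+\sqrt{f_1})^2\le\bar f$, so

$$
p(1-p)\int\frac{(f_1-f_0)^2}{\bar f}\le2h. \tag{21}
$$

Let $U_k=\mathbb E[U\mid\mathcal F_k]$, and assume $M=\mathbb EU>0$. Bayes' rule gives $U_{k+1}=U_k\tilde f(Y)/\bar f(Y)$ for another mixture $\tilde f$ of $f_0$ and $f_1$. Joint concavity of $\sqrt{ab}$ gives $\int(\tilde f\bar f)^{1/2}\ge1-h$. Hence

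$$
\mathbb E\big[\sqrt{U_{k+1}}\mid\mathcal F_k\big]\ge(1-h)\sqrt{U_k}.
$$

Let $\zeta$ be the first $k$ at which $U_k\ge4M$, $hk\ge1$, or $k=\nu$. Then $h\zeta\le2w$. Since $\mathbb EU_\zeta=M$,

$$
\mathbb E\big(\sqrt{U_\zeta}-\sqrt M\big)^2=2\sqrt M\big(\sqrt M-\mathbb E\sqrt{U_\zeta}\big)\le4Mh\,\mathbb E\zeta\le8M\,\mathbb Ew.
$$

On $\{U_\zeta\ge4M\}$, we have $U_\zeta\le4(\sqrt{U_\zeta}-\sqrt M)^2$. On $\{\zeta<\nu,\ U_\zeta<4M\}$, we have $w=1$. Therefore,

$$
\mathbb E[U;\zeta<\nu]=\mathbb E[U_\zeta;\zeta<\nu]\le36M\,\mathbb Ew. \tag{22}
$$

In addition,

$$
h\,\mathbb E[U\zeta]=h\,\mathbb E\sum_{k<\zeta}U_k\le8M\,\mathbb Ew. \tag{23}
$$

Since $w\le h\zeta+\mathbb 1\{\zeta<\nu\}$, these prove (12).

For (13), center $A$, take $U=A^2$, and write $\hat A_k=\mathbb E[A\mid\mathcal F_k]$. Then

$$
\hat A_{k+1}-\hat A_k=\operatorname{Cov}(A,Z_{s_{k+1}}\mid\mathcal F_k)\,\frac{f_1(Y)-f_0(Y)}{\bar f(Y)}.
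$$

The squared covariance is at most $p(1-p)U_k$. By (21), the increment has conditional variance at most $2hU_k$. Thus (23) gives $\mathbb E\hat A_\zeta^2\le16M\,\mathbb Ew$. Combining $\mathbb E\hat A_\nu^2\le\mathbb E\hat A_\zeta^2+\mathbb E[U;\zeta<\nu]$ with (22) proves (13).

For (14), conditioning also on $\mathcal G$ can only increase the left side. Given $\mathcal G$, the posterior factorizes over cells, and each measurement changes only one factor. The martingales $\mathbb E[A_j\mid\mathcal F_k,\mathcal G]$ are therefore orthogonal. For cell $j$, regard all potential measurements of the other cells as part of the seed. Then $n_j$ is a bounded stopping time for the measurements of that cell, and (13) applies conditionally on $\mathcal G$. ■

## Appendix B: Proof of Theorem 2

All expectations are at a fixed kernel. The observed score is the conditional expectation, given $\mathcal F_t$, of any complete-data score. In particular, $I_t$ is at most the information in $Z_1,\ldots,Z_t$, which is $tJ+O(1)$.

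*Step 1: The factor $h/\gamma$.* We use a splitting construction in the manner of [13]. Let $\Pi$ be the identity kernel if $\lambda\ge0$ and the deterministic flip otherwise. Let $R_y$ be the kernel that always moves to $y$, and let $\mu=1-\max_x\epsilon_x\in[\gamma/2,\gamma]$. Then

$$
P=(1-\gamma)\Pi+\mu R_0+(\gamma-\mu)R_1.
$$

Put $u=\min\{1,2\gamma\}$ and $Q=P-(1-u)\Pi-\frac\gamma4R_0$. Each row of $P$ has an entry at most $\gamma$, so

$$
Q(x,y)\ge\tfrac12\min\{P(x,y),\gamma\}\ge\tfrac12\epsilon_x(1-\epsilon_x).
$$

Generate the chain using i.i.d. marks. A step is:

- *idle* with probability $1-u$, and follows $\Pi$;
- a *reset* with probability $\gamma/4$, and follows $R_0$;
- *active* otherwise, and follows $Q/(u-\gamma/4)$.

When differentiating, hold $u,\gamma,\Pi$ fixed, so that only $Q$ varies with $P$. Only active steps then contribute to the score in direction $v=(v_0,v_1)$. An active step from $x$ to $y$ contributes $(2y-1)v_x/Q(x,y)$. Given the marks and the earlier states, this has mean zero and variance at most

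$$
\frac{Cv_x^2}{\gamma\,\epsilon_x(1-\epsilon_x)}. \tag{24}
$$

Number the non-idle steps $1,2,\ldots$. Each is independently a reset with probability at least $1/8$. If steps $j$ and $j+k+1$ are consecutive resets, let $A_{j,k}$ be the total score of the $k$ active steps between them. Otherwise set $A_{j,k}=0$. With $A_0$ denoting the score before the first reset, the observed score equals

$$
\mathbb E\Big[A_0+\sum_{k\ge1}\sum_{j\le t}A_{j,k}\,\Big|\,\mathcal F_t\Big].
$$

Indeed, the sum includes every active step among the first $t$ sequences, and the later steps have conditional mean zero. Also, $\|A_0\|_2=O(1)$.

Fix $k$ and one residue class of $j$ modulo $k+1$. Let $\mathcal G$ reveal the locations of all non-idle steps, and which steps in this class are resets. Cutting just before each revealed reset gives conditionally independent cells. The variables $A_{j,k}$ in this class that can be nonzero belong to distinct cells and are conditionally centered.

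Given the marks, each of $k$ successive active steps after a reset starts from state 1 with probability at most $4k\pi$. For $\lambda<-\frac12$, this is trivial because $\pi\ge\frac13$. For $\lambda\ge-\frac12$, any idle steps preserve the state, and an active step leaves state 0 with probability at most $4\epsilon_0/(3\gamma)\le4\pi$. By (24),

$$
\operatorname{Var}(A_{j,k}\mid\mathcal G)\le Ck^2(7/8)^k\,v^{\mathsf T}Jv/\gamma.
$$

Apply (14) with $\sum_jn_j\le t$, and sum over the residue classes and $k$ by the triangle inequality:

$$
\sqrt{v^{\mathsf T}I_tv}\le O(1)+C\sqrt{ht\,v^{\mathsf T}Jv/\gamma}\ \sum_{k\ge1}k(k+1)(7/8)^{k/2}.
$$

This proves (15).

*Step 2: A single-sequence decomposition.* Now let $\lambda\le-\frac12$. Write

$$
\alpha=\epsilon_1,\qquad \beta=1-\epsilon_0,\qquad \omega=(1-\alpha)(1-\beta),\qquad \kappa=1+\alpha\beta/\omega.
$$

Then $\alpha\le\beta$, $\alpha+\beta=\gamma\le\frac12$, $\omega\ge\frac12$, and $\kappa\le2$. In direction $\mathbf 1$, the transitions $00,01,10,11$ have scores $-1/\beta$, $1/(1-\beta)$, $-1/(1-\alpha)$, and $1/\alpha$. Define

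$$
\sigma_1(x,y)=(1-x)\Big(\frac{\beta y}\omega-\frac{1-y}\beta\Big),\qquad
\sigma_2(x,y)=y\Big(\frac x\alpha-\frac{\alpha(1-x)}\omega\Big).
$$

Checking the four cases shows that the transition score equals $\sigma_1(x,y)+\sigma_2(x,y)+(y-x)/(1-\alpha)$. The last term telescopes. The complete-data score is therefore

$$
\sum_{i\le t}\psi_i+O(1),\qquad \psi_i=\sigma_1(Z_{i-1},Z_i)+\sigma_2(Z_i,Z_{i+1}).
$$

Given the two neighboring states, $\psi_i$ is centered, as the following table shows.

| $(Z_{i-1},Z_{i+1})$ | Odds of $Z_i=1$ | $\psi_i$ if $Z_i=1$ | $\psi_i$ if $Z_i=0$ | Variance |
|---|---|---|---|---|
| $(0,0)$ | $\omega/\beta^2$ | $\beta/\omega$ | $-1/\beta$ | $1/\omega$ |
| $(1,1)$ | $\alpha^2/\omega$ | $1/\alpha$ | $-\alpha/\omega$ | $1/\omega$ |
| $(1,0)$ | $\alpha/\beta$ | $0$ | $0$ | $0$ |
| $(0,1)$ | $\alpha/\beta$ | $\kappa/\alpha$ | $-\kappa/\beta$ | $\kappa^2/(\alpha\beta)$ |

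Let $\xi_i=\mathbb 1\{Z_{i-1}=0,Z_{i+1}=1\}$. Let $n_i$ count the measurements of sequence $i$, and put $w_i=\min\{1,hn_i\}$. Apply (14) separately to even and odd $i$, with $\mathcal G$ revealing the states of the opposite parity. This gives

$$
\mathbf 1^{\mathsf T}I_t\mathbf 1\le Cht+\frac{CD}{\alpha\gamma}+O(1),\qquad D=\mathbb E\sum_{i\le t}\xi_iw_i. \tag{25}
$$

*Step 3: The buffer constraint.* We have $P^2(0,1)=(1-\beta)\gamma$. Thus, given the data just before sequence $i$ is opened, $\xi_i$ has mean at most $\gamma$. Let $\ell_i\ge n_i$ be the number of instants up to $t$ at which $i$ is in the buffer. Apply (12) from that point onward, with $U=\xi_i$ and $\nu=\ell_i$. Since $\sum_i\ell_i\le Bt$,

$$
D\le44\gamma h\,\mathbb E\sum_i\ell_i\le44\gamma hBt. \tag{26}
$$

*Step 4: The cost of localization.* Condition on the seed. Bounding relative entropy by $\chi^2$-divergence and using (21), each measurement supplies at most $2h$ nats about the states. The total mutual information is at most $2ht$.

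Restrict $i$ to one parity. For fixed $w_i\in[0,1]$, the mean of $\gamma^{-w_i\xi_i}$ given the states up to $i-1$ is at most $1+\gamma(\gamma^{-w_i}-1)\le e^{w_i}$. Hence

$$
G=\sum_iw_i\big(\xi_i\log(1/\gamma)-1\big)
$$

satisfies $\mathbb Ee^G\le1$ when the states are drawn independently of the data. Under the true joint law, the Donsker–Varadhan inequality bounds $\mathbb EG$ by the mutual information, as in the selection-bias argument of [14]. Using $\sum_iw_i\le ht$ and adding the two parities gives

$$
D\le6ht/\log(1/\gamma). \tag{27}
$$

The term $Cht$ in (25) is dominated by the bounds obtained from (26) and (27). This proves (16) for $B\ge2$, and its second bound for $B=1$.

*Step 5: No revisits.* Let $n$ be a bounded stopping time for one sequence. Let $\varphi_x$ be the density of the stopped data under $F_x$, and let $\mathbb E_1$ denote expectation under $F_1$. We claim that

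$$
\rho\int\frac{(\varphi_1-\varphi_0)^2}{\rho\varphi_1+(1-\rho)\varphi_0}\lesssim1-\int\varphi_1^{1-\theta}\varphi_0^\theta\le10h_\theta\,\mathbb E_1n. \tag{28}
$$

The middle expression is the integral of $\Delta=(1-\theta)\varphi_1+\theta\varphi_0-\varphi_1^{1-\theta}\varphi_0^\theta$, and $\Delta\ge\theta(\sqrt{\varphi_1}-\sqrt{\varphi_0})^2$. Put $r=e^{1/(2\theta)}=e^2\rho^{-1/2}$.

- Where $\varphi_1\le r\varphi_0$, the left integrand, including the factor $\rho$, is at most $8\rho r(\sqrt{\varphi_1}-\sqrt{\varphi_0})^2$, and $\rho r\lesssim\theta$.
- Elsewhere it is at most $\varphi_1$, while $\Delta\ge(\frac34-e^{-1/2})\varphi_1$.

This proves the first inequality.

For the second, let $X_k$ be the product of $(f_0/f_1)^\theta$ over the first $k$ measurements. Under $F_1$, each factor has mean $1-h_\theta$. Let $\zeta$ be the first $k$ with $X_k\ge2$ or $k=n$. Then

$$
1-\mathbb E_1X_\zeta=h_\theta\,\mathbb E_1\sum_{k<\zeta}X_k\le2h_\theta\,\mathbb E_1n.
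$$

The function $1-\theta+\theta x^{1/\theta}-x$ is nonnegative, and for $x\ge2$ it is at least $(x-1)^2/2\ge x/4$. Since $\mathbb E_1X_\zeta^{1/\theta}\le1$, we obtain $\mathbb E_1[X_\zeta;X_\zeta\ge2]\le4(1-\mathbb E_1X_\zeta)$. Therefore,

$$
1-\mathbb E_1X_n\le1-\mathbb E_1X_\zeta+\mathbb E_1[X_\zeta;X_\zeta\ge2]\le10h_\theta\,\mathbb E_1n,
$$

which completes (28).

Now take $B=1$, and let $\hat\psi_i=\mathbb E[\psi_i\mid\mathcal F_t,\mathcal G]$ with $\mathcal G$ as in Step 2. Orthogonality within each parity gives $\mathbf 1^{\mathsf T}I_t\mathbf 1\le C\sum_i\mathbb E\hat\psi_i^2+O(1)$. By (13), the terms with $\xi_i=0$ contribute at most $Cht$. On $\{\xi_i=1\}$,

$$
\hat\psi_i=\frac{\kappa\gamma}{\alpha\beta}(p_i-\rho),
$$

where $p_i$ is the posterior probability of $Z_i=1$ computed from the prior $\rho$ and the data of sequence $i$ alone.

Condition on the history before sequence $i$ is opened and on $Z_{i-1}=0$. Because $B=1$, the count $n_i$ is a stopping time for that sequence alone. By (28), the conditional mean of $\xi_i\hat\psi_i^2$ is at most

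$$
(1-\beta)\gamma\cdot\frac C{\alpha^2}\cdot\rho h_\theta\,\mathbb E_1n_i=\frac{Ch_\theta}\alpha(1-\beta)\,\mathbb E_1n_i.
$$

Under this conditioning, $Z_i=1$ with probability $1-\beta$. Thus $(1-\beta)\mathbb E_1n_i$ is at most the conditional mean of $n_i$, and the sum over $i$ is at most $Ch_\theta t/\alpha$. Finally, $\alpha h\le\rho h\lesssim\theta h\le h_\theta$ absorbs the term $Cht$. ■

## Appendix C: Proof of Theorem 3

*Step 1: The tests.* Round $j\ge1$ of the sequential test takes $2^j\lceil1/h\rceil$ fresh measurements. It is passed if their likelihood ratio of $F_1$ to $F_0$ exceeds 1. Under either hypothesis, the round errs with probability at most $e^{-2^j}$. The test ends at the first failed round, or raises an alarm after passing the first round with $2^j\ge\log(1/\eta)$. The stated properties follow from $\sum_je^{-2^j}<\frac14$ and $\sum_j2^{j+1}e^{-2^j}<\infty$.

The fixed-size test raises an alarm if the likelihood ratio is at least $1/\rho$. Markov's inequality gives $a_0\le\rho$ and $1-a_1\le\rho^{-\theta}(1-h_\theta)^{3/h_\theta}\le e^{-2}$.

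For binary search we use the following result of [15]. Suppose $n$ bits have the form $0\cdots01\cdots1$, and each query of a bit is independently wrong with probability $\frac14$. Then a decision tree of depth $C\log(2n)$ finds the first 1 with probability at least $\frac34$. We implement a query by round 1 above, randomized so that both error probabilities equal $\frac14$. On other inputs, the tree has the same depth bound and returns some position.

*Step 2: Averaging.* Fix the labels and design parameters at $\boldsymbol\epsilon^*$. Suppose an epoch has bounded output $W$ and takes $K$ measurements on average under the stationary chain. Epochs have length at least $1/(2\gamma)$, so outputs $k$ epochs apart have correlation at most $e^{-(k-1)/2}$. Coupling an arbitrary start with the stationary chain changes a number of epochs whose second moment is $O(1)$.

Hence, for large $t$, running $\lceil t/K\rceil$ epochs takes at most $Ct$ measurements on average, and the average output satisfies

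$$
t\,\mathbb E(\bar W-\mathbb EW)^2\lesssim K\,\mathbb EW^2. \tag{29}
$$

Here $\mathbb EW$ and $\mathbb EW^2$ are stationary moments. Each epoch takes a bounded number of measurements, so the total is always $O(t)$.

We evaluate all bounds at $\boldsymbol\epsilon^*$. By continuity, they hold with larger absolute constants on a neighborhood. Before inverting a mean map, we clip the estimates to a small rectangle on which the inverse is smooth and satisfies the stated derivative bounds. For kernels near $\boldsymbol\epsilon^*$, clipping increases no coordinate error.

*Step 3: Rule S.* Since $\pi\log(1/\pi)\le1$, we have $K\lesssim1/\gamma+1/h$. The outputs have means $\pi$ and

$$
m=\pi^2+\pi(1-\pi)\lambda^L\le\pi.
$$

By (17), their second moments are at most $C\pi$ and $C(m+\pi^3)$. Because $|\lambda|^{L-1}\ge1/e$,

$$
\Big|\frac{\partial m}{\partial\lambda}\Big|\gtrsim\frac\pi\gamma,\qquad 0\le\frac{\partial m}{\partial\pi}=\frac m\pi+\pi(1-\lambda^L)\le\frac m\pi+2\pi.
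$$

Inverting $(\pi,\lambda)\mapsto(\pi,m)$ and using (29) gives

$$
t\,\mathbb E\big[\gamma^2(\hat\pi-\pi)^2+(\hat\lambda-\lambda)^2\big]\lesssim K\gamma^2\Big(\frac m{\pi^2}+\pi\Big)\lesssim V^\circ\Big(1+\frac\gamma h\Big). \tag{30}
$$

The last step uses (10), with $m=\pi\epsilon_1$ when $|\lambda|<\frac12$ and $m\le\pi$ otherwise.

Let $\gamma_0\le\frac12$ be the absolute constant chosen below. If $\lambda\ge-1+\gamma_0$, then $1-\lambda\lesssim\gamma$. The estimates $\hat\epsilon_0=\hat\pi(1-\hat\lambda)$ and $\hat\epsilon_1=\hat\epsilon_0+\hat\lambda$ then satisfy (18).

*Step 4: Rule R.* Suppose $\lambda<-1+\gamma_0$, and use $\alpha,\beta,\omega$ from Appendix B. Run Rule S to obtain $\hat\lambda$, and then run Rule R, whose epoch length lies in $[1/(2\gamma),1/\gamma]$.

The choice of $i$ uses only even positions. Given their states, it is therefore independent of the odd states. By (17) and the table in Appendix B, the output has mean

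$$
q=\rho q_0+\frac{\alpha^2}{\alpha^2+\omega}\,q_1,\qquad q_x=\mathbb P(\text{alarm in Step 1},\ Z_{i-1}=x,\ Z_{i+1}=1). \tag{31}
$$

In particular, $q\lesssim\rho$. Unless both tested states equal 1, one factor of the output has second moment at most $16\rho$. Thus $\mathbb EW^2\lesssim\rho$.

The chain $Z_0,Z_2,\ldots,Z_L$ has change probabilities $(1-\beta)\gamma$ and $(1-\alpha)\gamma$, both in $[\gamma/2,\gamma]$. In stationarity, it starts at 0 and changes exactly once with probability at least

$$
\frac12\cdot\frac L2\cdot\frac\gamma2\,(1-\gamma)^{L/2}\ge\frac1{32}.
$$

On this event, each of the following has conditional probability at least $\frac34$: no false alarm occurs, the first test on state 1 raises an alarm, and the binary search succeeds. Hence $q_0\ge c$.

Each $q_x$ is the expectation of a fixed $[0,1]$-valued function of this chain. By Cauchy–Schwarz, its directional derivative is at most the square root of the chain's Fisher information in that direction. The change probabilities have bounded gradients, and their derivatives along $\mathbf 1$ are $\pm\gamma$. The initial state contributes bounded information. Consequently,

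$$
|\partial_{\mathbf 1}q_x|\lesssim\sqrt{1+L\gamma}\lesssim1,\qquad \|\nabla q_x\|\lesssim\sqrt{1+L/\gamma}\lesssim1/\gamma.
$$

Since $\partial_{\mathbf 1}\rho=1/\gamma$ and $\|\nabla\rho\|\lesssim1/\gamma$, equation (31) gives $\partial_{\mathbf 1}q\ge c/\gamma-C$ and $\|\nabla q\|\lesssim1/\gamma$. Choose $\gamma_0$ so that $\partial_{\mathbf 1}q\gtrsim1/\gamma$. As $\partial_{\mathbf 1}\lambda=0$, the map $\boldsymbol\epsilon\mapsto(\lambda,q)$ is locally invertible, and

$$
\|\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon\|\lesssim|\hat\lambda-\lambda|+\gamma|\hat q-q|. \tag{32}
$$

Step 1 of Rule R tests at most $4/3$ sequences in state 1 on average. Therefore,

$$
K\lesssim\frac1\gamma+\frac1{\gamma dh}+\frac{\log(1/\gamma)+\log(1/\rho)}h+\frac{\mathbb 1\{B=1\}}{\gamma h_\theta}.
$$

Using $1/d\lesssim1/B+\gamma$, $\alpha\log(1/\rho)\le\gamma$, and $h_\theta\le2h$, we obtain from (29) and (10)

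$$
t\gamma^2\,\mathbb E(\hat q-q)^2\lesssim\alpha\gamma K\lesssim\gamma+\frac{\gamma^2}h+\frac\alpha{H_B}+\frac{\alpha\gamma\log(1/\gamma)}h\lesssim V_B.
$$

Together with (30) and (32), this proves (18). ■

## Appendix D: Proof of Theorem 4

*Step 1: Lower bound.* Almost every $\boldsymbol\epsilon^*$ with $g(\boldsymbol\epsilon^*)>0$ is the center of arbitrarily small discs $\mathcal U$ on which $g$ and $V_B$ vary by at most a factor of 2, and on which

$$
v^{\mathsf T}I_tv\le Ct/V+O(1),\qquad V=V_B(\boldsymbol\epsilon^*), \tag{33}
$$

for a fixed unit vector $v$ and all strategies. To see this, suppose first that $\lambda>-\frac12$ or that the first term of (8) is the larger. Use (15) along the axis of the smaller entry of $J$, which is at most $2/V^\circ$. Otherwise, use (16).

By the Vitali covering theorem, finitely many disjoint such discs carry at least half of $\int g\sqrt{V_B}$. On a disc of radius $r$, define the probability density

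$$
g_{\mathcal U}(\boldsymbol\epsilon)\propto\big(1-\|\boldsymbol\epsilon-\boldsymbol\epsilon^*\|^2/r^2\big)_+^2.
$$

It has finite Fisher information, and $g\ge c\sum_{\mathcal U}\mathbb P(\boldsymbol\epsilon\in\mathcal U)\,g_{\mathcal U}$. It therefore suffices to bound the cost under each $g_{\mathcal U}$.

We use the van Trees argument [16]. Assume $\mathbb E\tau<\infty$, set $t=\lceil2\mathbb E\tau\rceil$, and let $p_{\boldsymbol\epsilon}$ be the likelihood of the first $t$ measurements, a polynomial in $\boldsymbol\epsilon$. Markov's inequality and integration by parts give

$$
\frac12\le\mathbb P(\tau\le t)=\mathbb E\big[\mathbb 1\{\tau\le t\}\,v^{\mathsf T}(\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon)\,\partial_v\log(g_{\mathcal U}p_{\boldsymbol\epsilon})\big].
$$

By Cauchy–Schwarz and (33), $\mathbb E\|\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon\|^2\ge cV/(\mathbb E\tau+t_0)$, where $t_0$ depends on neither the strategy nor $c_{\rm s}$. The cost under $g_{\mathcal U}$ is thus at least

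$$
\frac{c\,c_{\rm e}V}{\mathbb E\tau+t_0}+c_{\rm s}\mathbb E\tau\ge2\sqrt{c\,c_{\rm e}c_{\rm s}V}-c_{\rm s}t_0.
$$

Summing over the discs proves the lower bound.

*Step 2: Upper bound.* Let $n=\lceil c_{\rm s}^{-1/3}\rceil$. In the original labeling, the pilot averages of $\hat Z_i$ and $\hat Z_i\hat Z_{i+1}$ estimate $\pi$ and $\pi\epsilon_1$. These determine $\boldsymbol\epsilon$ continuously, since $\epsilon_0=(\pi-\pi\epsilon_1)/(1-\pi)$.

The summands are bounded and geometrically mixing, uniformly on the support of $g$. Their centered fourth-order moments decay geometrically in the larger of the first and last index gaps, so the errors of the averages have fourth moments $O(n^{-2})$. The finite cover has a positive Lebesgue number. Hence the selected neighborhood misses $\boldsymbol\epsilon$ with probability $O(c_{\rm s}^{2/3})$.

The pilot costs $O(c_{\rm s}^{2/3})$. After a miss, Step 3 of Algorithm 1 has bounded cost. Otherwise, Theorem 3 applies conditionally on the pilot data and the last pilot state, and bounds the cost of that step by $C\sqrt{c_{\rm e}c_{\rm s}V_B(\boldsymbol\epsilon)}$.

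In Step 4, each test raises an alarm with conditional probability at least $\frac34\min\{\epsilon_0,\epsilon_1\}$, so $O(1)$ tests are performed on average. The error probability is $O(c_{\rm s})$, and the expected delay is $O(\log(1/c_{\rm s}))$. All contributions other than the main one are $o(\sqrt{c_{\rm s}})$, uniformly on the support. Integrating against $g$ completes the proof. ■
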